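# From Margin to Relevance: Tight Dimension-Free Bounds for the Relevance Vector Machine

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what the existence of a large margin guarantees about the Relevance Vector Machine (RVM) classifier, for arbitrary bounded kernels and arbitrary distributions. The answer depends on the threshold $\kappa$ that a basis function must pass in order to be retained. Tipping's original machine has $\kappa=1$, and any prior preference for sparsity gives $\kappa>1$. Let $1\le\kappa\le2$, let the $m$ training examples be separable with normalised margin $\gamma\le1/4$, and put
$$D=\min\left\{m,\ \frac{\ln m}{(\kappa-1)\gamma^4}\right\}.$$
We prove that every solution at which the algorithm can stop has $O(D)$ relevance vectors and generalisation error $O\big(\frac Dm\ln\frac{em}{D}\big)$. For large $m\ge\gamma^{-10}$ both bounds are attained up to absolute constants. Thus the RVM obeys an analogue of Novikoff's sparsity guarantee for the perceptron exactly when $\kappa>1$. For $\kappa=1$ we construct problems of margin $1/4$ on which, for arbitrarily large $m$, a locally optimal solution makes no training error and has less than one effective parameter, yet has constant generalisation error. The upper bounds extend to noisy labels and, with a slower rate, to the variational RVM.

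## 1 Introduction

The Relevance Vector Machine [18] is valued for the sparsity of its kernel expansions. It gives each expansion coefficient a Gaussian prior with its own variance and fits the variances by maximising the evidence. In experiments most of them vanish. The machine has no regularisation parameter and makes no attempt to attain a margin. Its optimisation problem is not convex, so a useful theory must cover all the points at which it may stop.

Graepel, Herbrich and Shawe-Taylor [8] proposed to justify the RVM through bounds on the error of sparse classifiers. For the perceptron they went further. Novikoff's theorem [16] shows that a separating margin $\gamma$ forces the perceptron to use at most $\gamma^{-2}$ examples, so its sparsity is known *before* learning. For the RVM two steps were missing. Its coefficients depend on the whole sample, so compression bounds do not apply to it. This is easily repaired. More seriously, nothing guaranteed that the RVM would be sparse, or even that it would fit the sample.

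The margin theory of the competing algorithms is now settled up to constants. Hanneke and Kontorovich proved the optimal bound $O((\gamma^{-2}+\ln\frac1\delta)/m)$ for the perceptron [10] and for the hard margin Support Vector Machine [11]. The theory of sparse Bayesian learning has mostly concerned regression. Wipf and Rao [20] bound the number of retained basis functions by the number of observations, which gives no information for a kernel expansion. Other work treats orthogonal designs [22], support recovery [1], large random systems [21] and posterior consistency under different priors [4]. We know of no earlier margin guarantee for the RVM classifier.

We prove such a guarantee and show that it is sharp. The upper bound rests on two properties of the stopping conditions. Each retained basis function must be paid for by residual training loss, so a good fit is necessarily sparse. Each rejected basis function is almost uncorrelated with the residual, and in the presence of a margin this forces a good fit. The first property gives sparsity only if the machine has some prior belief in sparsity, of the kind used in [8]. The lower bound shows that this belief is indispensable and determines the exact dependence on its strength.

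Section 2 defines the RVM and gives a bound for sparse expansions with freely fitted coefficients. Section 3 bounds sparsity and generalisation error by the training residual, and Section 4 bounds the residual by the margin. Section 5 contains the matching lower bounds. The longer proofs are collected in Section 7.

## 2 Preliminaries

The training sample $Z=((x_i,y_i))_{i\le m}$, $m\ge2$, is drawn iid from a measure $\mathsf P$ on $\mathcal X\times\{-1,+1\}$. The kernel $k(x,x')=\langle\phi(x),\phi(x')\rangle$ satisfies $0<k(x,x)\le\varsigma^2$. Its Gram matrix $K$ has columns $K_j$. We consider expansions
$$f_{\boldsymbol\alpha}=\sum_{j=1}^m\alpha_jk(\cdot,x_j).$$
The *generalisation error* is $R[f]=\mathsf P(\mathsf Yf(\mathsf X)\le0)$, and the *training error* $R_{\rm emp}[f,Z]$ is the corresponding frequency on $Z$. The sample *has margin* $\gamma$ if some $w$ with $\varsigma\|w\|\le1/\gamma$ satisfies $y_i\langle w,\phi(x_i)\rangle\ge1$ for all $i$. A measure has margin $\gamma$ if one such $w$ satisfies this inequality almost surely.

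The RVM uses the logistic likelihood and the prior $\boldsymbol\alpha\sim\mathcal N(0,\Theta)$, where $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_m)$ and $\theta_j\ge0$. For a given $\boldsymbol\alpha$ write
$$z_i=y_if_{\boldsymbol\alpha}(x_i),\qquad a_i=\frac1{1+e^{z_i}},\qquad r_i=y_ia_i,\qquad B=\operatorname{diag}\big(a_i(1-a_i)\big).$$
We call $A=\sum_ia_i$ the *total residual*. By convexity the posterior mode is characterised by
$$\boldsymbol\alpha=\Theta Kr.\tag{2.1}$$
Laplace's approximation replaces the problem by a Gaussian regression with responses $t=K\boldsymbol\alpha+B^{-1}r$ and noise covariance $B^{-1}$. The marginal covariance of $t$ is $C=B^{-1}+K\Theta K$, and (2.1) gives $Cr=t$. Put
$$Q_j=K_j^\top C^{-1}t=K_j^\top r,\qquad S_j=K_j^\top C^{-1}K_j.\tag{2.2}$$

As in [8] we express a belief $s\in[\frac12,1)$ in sparsity by giving each set of $d$ basis functions prior weight $s^{m-d}(1-s)^d$. With $B$ and $t$ held fixed, the variances are adjusted to increase the *working evidence*
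$$E(\boldsymbol\theta)=-\tfrac12\big(\ln\det C+t^\top C^{-1}t\big)-\|\boldsymbol\theta\|_0\ln\frac s{1-s}.$$
The mode is then recomputed. The algorithm stops when no change of a single variance increases $E$.

We recall the form of this condition from [19]. Let $\tilde Q=K_j^\top\tilde C^{-1}t$ and $\tilde S=K_j^\top\tilde C^{-1}K_j$, where $\tilde C$ is $C$ with $\theta_j$ set to zero. Apart from the last term, $E$ depends on $\theta_j$ through
$$\frac12\left(\frac{\theta_j\tilde Q^2}{1+\theta_j\tilde S}-\ln(1+\theta_j\tilde S)\right).$$
Put $\rho=\tilde Q^2/\tilde S$. If $\rho\le1$ this function decreases. Otherwise it peaks at $1+\theta_j\tilde S=\rho$, with value $\frac12(\rho-1-\ln\rho)$. Define the *threshold* $\kappa\ge1$ by
$$\kappa-1-\ln\kappa=2\ln\frac s{1-s}.$$
Since $(Q_j,S_j)=(\tilde Q,\tilde S)/(1+\theta_j\tilde S)$, the stopping condition reads
$$\theta_j=0\ \Longrightarrow\ Q_j^2\le\kappa S_j,\tag{2.3}$$
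$$\theta_j>0\ \Longrightarrow\ Q_j^2=S_j\ \text{ and }\ \theta_jS_j\ge1-1/\kappa.\tag{2.4}$$

A pair $(\boldsymbol\alpha,\boldsymbol\theta)$ satisfying (2.1), (2.3) and (2.4) is a *$\kappa$-solution*. The examples with $\theta_j>0$, equivalently $\alpha_j\ne0$, are its *relevance vectors*. The number $d_{\rm eff}=\sum_j\theta_jS_j$ is MacKay's *effective number of parameters* [14]. The neutral belief $s=\frac12$ gives $\kappa=1$, the machine of [18, 19]. Raised thresholds are used in signal processing [17].

The following lemma takes the place of the compression lemma. It is a standard combination of the argument in [8] with a VC bound.

**Lemma 1 (Sparse expansion lemma).** *For any measure $\mathsf P$, with probability at least $1-\delta$ over the draw of $Z$, for all $d\in\{1,\dots,m\}$ and all $\boldsymbol\alpha$ with $\|\boldsymbol\alpha\|_0\le d$,*
$$R[f_{\boldsymbol\alpha}]\le4R_{\rm emp}[f_{\boldsymbol\alpha},Z]+\frac8m\left(2d\ln\frac{2em}d+\ln\frac4\delta\right).$$

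## 3 Sparsity Bounds

We first show that the total residual controls both the fit and the size of a solution.

**Lemma 2 (Budget lemma).** *Every $\kappa$-solution makes at most $2A$ training errors and satisfies*
$$\Big(1-\frac1\kappa\Big)\|\boldsymbol\alpha\|_0\ \le\ d_{\rm eff}\ =\ \sum_{i=1}^ma_iz_i\ \le\ A\ln\frac mA.$$

*Proof.* A training error has $a_i\ge\frac12$. The first inequality is (2.4). By (2.1) and (2.4),
$$d_{\rm eff}=\sum_j\theta_jQ_j^2=\sum_j\alpha_jQ_j=r^\top K\boldsymbol\alpha=\sum_ia_iz_i.$$
The first of these equalities is MacKay's stationarity relation [14]. Finally, $z_i\le\ln(1/a_i)$, and $\sum_ia_i\ln(1/a_i)\le A\ln(m/A)$ by Jensen's inequality. □

For $\kappa>1$ and $M\in[1,m]$ define
$$D_M=\min\left\{m,\ \frac\kappa{\kappa-1}\,M\ln\frac{em}M\right\}.$$

**Theorem 3 (Residual bound).** *Let $\kappa>1$. Every $\kappa$-solution with $A\le M$ has at most $D_M$ relevance vectors. For any measure $\mathsf P$, with probability at least $1-\delta$, for all $M\in[1,m]$ and all such solutions,*
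$$R[f_{\boldsymbol\alpha}]\le\frac1m\left(24D_M\ln\frac{2em}{D_M}+8\ln\frac4\delta\right).$$

*Proof.* The functions $u\ln(em/u)$ and $u\ln(2em/u)$ increase on $(0,m]$. Lemma 2 therefore gives $\|\boldsymbol\alpha\|_0\le D_M$ and $R_{\rm emp}\le2M/m\le2D_M/m$. Apply Lemma 1 with $d=\max\{1,\|\boldsymbol\alpha\|_0\}$. □

Since $a_i\le\ln(1+e^{-z_i})$, the total residual is at most the total training loss. Hence an RVM with $\kappa>1$ cannot stop at a small training loss without generalising, whatever the kernel.

## 4 From Margin To Relevance

It remains to bound the residual. Let $H(w)=\sum_i\max\{0,1-y_i\langle w,\phi(x_i)\rangle\}$ be the total hinge loss of $w$. We follow Novikoff's device of estimating one norm from both sides [16], with slack variables as in [7]. Here the norm is that of the residual in feature space.

**Lemma 4 (Residual lemma).** *For every $\kappa\ge1$, every $\kappa$-solution and every $w$,*
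$$A\le4H(w)+\kappa\varsigma^4\|w\|^4.$$

*Proof.* As $C\succeq B^{-1}$, we have $S_j\le K_j^\top BK_j\le\varsigma^4A$. Conditions (2.3) and (2.4) then give $|Q_j|\le\varsigma^2\sqrt{\kappa A}$ for all $j$. The vector $u=\sum_ir_i\phi(x_i)$ therefore satisfies
$$\|u\|^2=\sum_jr_jQ_j\le A\max_j|Q_j|\le\varsigma^2\kappa^{1/2}A^{3/2}.$$
On the other hand, $0<a_i<1$ implies $\langle w,u\rangle\ge A-H(w)$. By the inequalities of Cauchy–Schwarz and Young,
$$A\le H(w)+\big(\kappa\varsigma^4\|w\|^4\big)^{1/4}A^{3/4}\le H(w)+\tfrac14\kappa\varsigma^4\|w\|^4+\tfrac34A.\qquad□$$

Exact convergence is not essential. Theorem 3 and Lemma 4 use only that $Q_j^2\le\kappa S_j$ for all $j$ and that $\alpha_jQ_j\ge1-1/\kappa$ whenever $\alpha_j\ne0$. These inequalities can be checked at any iterate, and the two thresholds may differ.

### 4.1 The Separable Case

Put
$$D=\min\left\{m,\ \frac{\ln m}{(\kappa-1)\gamma^4}\right\},\tag{4.1}$$
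with $D=m$ when $\kappa=1$.

**Theorem 5 (Margin bound).** *If $Z$ has margin $\gamma$, every $\kappa$-solution has $A\le\kappa\gamma^{-4}$ and makes at most $2\kappa\gamma^{-4}$ training errors. If moreover $1\le\kappa\le2$ and $\gamma\le\frac14$, it has at most $4D$ relevance vectors. In this range, for any measure $\mathsf P$, with probability at least $1-\delta$, if $Z$ has margin $\gamma$ then all $\kappa$-solutions satisfy*
$$R[f_{\boldsymbol\alpha}]\le\frac1m\left(96D\ln\frac{2em}D+8\ln\frac4\delta\right).$$

*Proof.* The first statement follows from Lemmas 2 and 4 with $H(w)=0$. The others are trivial for $\kappa=1$. For $\kappa>1$ apply Theorem 3 with $M=\min\{m,\kappa\gamma^{-4}\}$. It suffices to check that $D_M\le4\ln m/((\kappa-1)\gamma^4)$. If $M=\kappa\gamma^{-4}$, this follows from $\ln(em/M)\le\ln m$. Otherwise it follows from $D_M=m\le2\gamma^{-4}$. □

The RVM never computes the separating vector, and its own margin may be tiny. As with the perceptron, the existence of that vector is enough.

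The argument also links sparse Bayesian learning to boosting. Replace the kernel columns by any finite dictionary of functions bounded by one, and suppose that a convex combination of them has margin $\gamma_1$. Then $\gamma_1A\le\max_j|Q_j|\le\sqrt{\kappa A}$. For fixed $\kappa>1$, Lemma 2 shows that every solution uses $O(\gamma_1^{-2}\ln m)$ functions, which is the order of the bound for AdaBoost [6].

### 4.2 The Agnostic Case

Theorem 3 and Lemma 4 give a finite sample bound for non-separable data in terms of the hinge loss. In the limit it takes the following form.

**Theorem 6 (Noise bound).** *Fix $\kappa>1$. Suppose that the functions $\langle w,\phi(\cdot)\rangle$ are dense in $L_1(\mathsf P_{\mathsf X})$. Let $R^*$ be the Bayes error and put $\mu=\min\{1,8R^*\}$. Almost surely, every sequence of $\kappa$-solutions satisfies*
$$\limsup_{m\to\infty}\frac{\|\boldsymbol\alpha\|_0}m\le\frac\kappa{\kappa-1}\,\mu\ln\frac e\mu,\qquad\limsup_{m\to\infty}R[f_{\boldsymbol\alpha}]\le\frac{24\kappa}{\kappa-1}\,\mu\ln^2\frac{2e}\mu.$$
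*Both limits are zero if $R^*=0$.*

*Proof.* The Bayes classifier has expected hinge loss $2R^*$. By density, for each $\varepsilon>0$ some $w$ has expected hinge loss at most $2R^*+\varepsilon$. By Lemma 4 and the strong law of large numbers, eventually all solutions have $A\le M=m\min\{1,\mu+5\varepsilon\}$. Apply Theorem 3 with $\delta=m^{-2}$, use $D_M\ge M$ and the Borel–Cantelli lemma, and let $\varepsilon\to0$. □

### 4.3 The Variational Machine

The Laplace iteration does not increase any fixed objective, and it may fail to stop. An alternative, used in [3], is the bound of Jaakkola and Jordan [12],
$$\ln\frac1{1+e^{-u}}\ \ge\ \frac u2-\ln\Big(2\cosh\frac\xi2\Big)-\frac{b(\xi)}2(u^2-\xi^2),\qquad b(\xi)=\frac{\tanh(\xi/2)}{2\xi}\le\frac14.\tag{4.2}$$
With one parameter $\xi_i\ge0$ per example, this gives a Gaussian regression with $B=\operatorname{diag}(b(\xi_i))$ and $t_i=y_i/(2b(\xi_i))$. Its posterior mean satisfies (2.1) and (2.2), where now $a_i=\frac12-b(\xi_i)z_i$. Let $v_i$ be the posterior variance of the output at $x_i$. A *variational $\kappa$-solution* satisfies (2.3), (2.4) and $\xi_i^2=z_i^2+v_i$ for all $i$. These are the conditions for blockwise maximality of a single lower bound on the evidence.

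**Theorem 7 (Variational bound).** *Let $\kappa>1$. Every sample has a variational $\kappa$-solution. For any $w$ put*
$$M=\min\Big\{m,\ 2H(w)+\tfrac12\varsigma^2\|w\|^2\sqrt{\kappa m}\Big\}.$$
*Every variational $\kappa$-solution makes at most $2M$ training errors and has at most $\frac{2\kappa}{\kappa-1}M\ln\frac{em}M$ relevance vectors.*

For fixed $\kappa$ and $\delta$, Lemma 1 turns this into the error bound $O(\gamma^{-2}m^{-1/2}\ln^2m)$ under margin $\gamma$.

## 5 Lower Bounds

Theorem 5 differs from the perceptron bound in three ways: the fourth power of the margin, two logarithms, and the factor $1/(\kappa-1)$. All of them are necessary, and they are necessary simultaneously. Call a solution *stable* if $\boldsymbol\theta$ is a strict local maximum of its working evidence on $[0,\infty)^m$.

**Theorem 8 (Matching lower bound).** *There are absolute constants $c>0$ and $m_0$ with the following property. Let $1\le\kappa\le2$, $0<\gamma\le\frac14$ and $m\ge\max\{m_0,\gamma^{-10}\}$, and let $D$ be as in (4.1). There are a kernel on a finite set and a measure with margin $\gamma$ such that, with probability at least $0.99$, the sample has a stable $\kappa$-solution with*
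$$R_{\rm emp}[f_{\boldsymbol\alpha},Z]=0,\qquad\|\boldsymbol\alpha\|_0\ge cD,\qquad R[f_{\boldsymbol\alpha}]\ge c\,\frac Dm\ln\frac{em}D.$$

A kernel on a finite set is the linear kernel on a set of Euclidean vectors, so the example lies in the setting of Novikoff's theorem.

The construction exploits the invariance of the RVM under rescaling of individual basis functions. A basis function that is only faintly correlated with a group of examples is as useful to it as a strongly correlated one, and simply receives a huge coefficient. That coefficient then causes errors on a small region which the sample has missed. Unseen regions of this kind also underlie the lower bounds in [5, 9]. The main work is to make many such basis functions satisfy the stopping conditions exactly, while those that would reveal the margin are all rejected.

For $\kappa=1$ the failure cannot be detected from a poor value of the evidence. The Laplace evidence $\mathcal E$ is defined by
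$$-\ln\mathcal E=\sum_i\ln(1+e^{-z_i})+\frac12\sum_{\theta_j>0}\frac{\alpha_j^2}{\theta_j}+\frac12\ln\det\big(I+B^{1/2}K\Theta KB^{1/2}\big).\tag{5.1}$$
All three terms are non-negative, so $\ln\mathcal E\le0$ for every $\boldsymbol\theta$.

**Theorem 9 (Failure of the original machine).** *For every $m\ge m_0$ there are a kernel and a measure with margin $\frac14$ such that, with probability at least $0.99$, the sample has a stable $1$-solution with*
$$R_{\rm emp}[f_{\boldsymbol\alpha},Z]=0,\qquad d_{\rm eff}<1,\qquad\ln\mathcal E\ge-2-\tfrac12\ln(1+2\ln m),$$
*and yet $\|\boldsymbol\alpha\|_0\ge cm$ and $R[f_{\boldsymbol\alpha}]\ge c$.*

On the same problem the perceptron keeps at most 16 examples and has error $O(1/m)$ [10, 16].

## 6 Conclusion

For $1\le\kappa\le2$ and large $m$ we have determined, up to constants, the worst-case sparsity and generalisation error of RVM solutions on data with a margin. For fixed $\kappa\in(1,2]$ they are of order $\gamma^{-4}\ln m$ and $\gamma^{-4}\ln^2m/m$. The justification of the RVM proposed in [8] can therefore be completed, provided that the prior belief in sparsity is built into the machine. A fixed threshold just above one is enough. At threshold one no such guarantee is possible.

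Our results describe stopping points. We have not proved that the Laplace iteration converges, or that a particular initialisation leads to the solutions of Section 5. We also do not know whether the rate for the variational machine is tight.

## 7 Proofs

### 7.1 Proof of Lemma 1

*Proof.* The bound is trivial for $d>m/2$. Otherwise fix a set of $d$ indices and condition on the corresponding examples. The functions $(x,y)\mapsto yf_{\boldsymbol\alpha}(x)$ with $\boldsymbol\alpha$ supported on these indices form a vector space of dimension at most $d$. Their error sets thus have VC dimension at most $d$.

Let $\hat R$ be the error on the other $n=m-d$ examples, so that $\hat R\le2R_{\rm emp}$. By Vapnik's relative deviation inequality [2] and Sauer's lemma, the probability that some member of the class has $R>\hat R+\varepsilon\sqrt R$ is at most $4(2em/d)^de^{-n\varepsilon^2/4}$. Outside this event $R\le2\hat R+\varepsilon^2$. Choose
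$$\varepsilon^2=\frac8m\Big(2d\ln\frac{2em}d+\ln\frac4\delta\Big).$$
The failure probability is then at most $\delta(2em/d)^{-d}\le\delta\,2^{-d}/\binom md$. Sum over the index sets and over $d$. □

### 7.2 Proof of Theorem 7

*Proof.* Write $b_i=b(\xi_i)$ and $p_i=1/(1+e^{\xi_i})=\frac12-b_i\xi_i$. Since $|z_i|\le\xi_i$, we have $0<p_i\le a_i<1$. A training error again has $a_i\ge\frac12$.

Now $S_j\le\varsigma^4m/4$, so the vector $u$ of Lemma 4 satisfies $\|u\|^2\le\frac12A\varsigma^2\sqrt{\kappa m}$. Therefore
$$A\le H(w)+\|w\|\|u\|\le H(w)+\tfrac12A+\tfrac14\varsigma^2\|w\|^2\sqrt{\kappa m},$$
which gives $A\le M$.

As in Lemma 2, $(1-1/\kappa)\|\boldsymbol\alpha\|_0\le d_{\rm eff}=\sum_ia_iz_i$. Put $G=K\Theta K$. The posterior covariance of the outputs is $G-GC^{-1}G=GC^{-1}B^{-1}$, so also $\sum_ib_iv_i=\operatorname{tr}(GC^{-1})=d_{\rm eff}$. Combining the two expressions,
$$d_{\rm eff}=\sum_i(2a_iz_i-b_iv_i)=\sum_i\big(z_i-b_i(z_i^2+\xi_i^2)\big)\le\sum_i|z_i|(1-2b_i\xi_i)\le2\sum_ip_i\ln\frac1{p_i}.$$
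Since $\sum_ip_i\le M$, Jensen's inequality bounds this by $2M\ln(em/M)$.

For existence, let $\pi$ be a Gaussian distribution of the coefficients. Let $F(\pi,\boldsymbol\theta,\boldsymbol\xi)$ be the sum over the examples of the $\pi$-expectation of the right side of (4.2), minus $\mathrm{KL}(\pi\|\mathcal N(0,\Theta))$ and minus $\|\boldsymbol\theta\|_0\ln\frac s{1-s}$. For fixed $\pi$ the best $\boldsymbol\xi$ is given by $\xi_i^2=z_i^2+v_i$, with means and variances taken under $\pi$. For fixed $(\boldsymbol\theta,\boldsymbol\xi)$ the best $\pi$ is the regression posterior, and the value is $E(\boldsymbol\theta)$ plus a continuous function of $\boldsymbol\xi$. A maximiser of $F$ is therefore a variational $\kappa$-solution.

The function $\max_\pi F$ is upper semicontinuous in $(\boldsymbol\theta,\boldsymbol\xi)$, so it suffices to bound a maximising sequence. Taking $\boldsymbol\xi$ optimal for $\pi$ gives
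$$-F\ge\mathrm{KL}+\tfrac12\sum_i(\xi_i-z_i),$$
and all terms on the right are non-negative. A bound on $\mathrm{KL}$ implies $z_i^2\le c_1G_{ii}$ and $G_{ii}\le c_1v_i$ for some constant $c_1$. Hence $\xi_i-z_i\ge c_2\sqrt{v_i}$ with $c_2>0$. It follows that $v_i$, $G_{ii}$, $\xi_i$ and $\theta_i\le G_{ii}/k(x_i,x_i)^2$ are all bounded. □

### 7.3 Proof of Theorem 8

*Proof.* Throughout, $m$ exceeds a sufficiently large absolute constant.

**Step 1: the problem.** Put $J=1$ if $\kappa=1$ and $J=\lfloor\ln m/(1800\gamma^4)\rfloor$ otherwise. In both cases $1\le J\le\ln m/(1800\gamma^4)\le m^{0.4}\ln m$. Put
$$L=1+\frac1{20}\ln\frac mD,\qquad N=\Big\lfloor\frac m{JL}\Big\rfloor,\qquad\beta=6\gamma^2.$$
There are $J$ *groups*, each divided into $N$ *cells*. A point of $\mathcal X$ consists of a cell, a role (*centre* or *target*), a sign $\sigma\in\{\pm1\}$ and a tag in $\{1,\dots,m^2\}$. The measure is uniform and all labels are $+1$. Any other labelling $y(x)$ can be obtained by replacing the kernel below with $y(x)y(x')k(x,x')$.

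Let $\eta=1/(2|\mathcal X|)$ and let $\nu\in(0,\eta/m)$ be chosen later. Define
$$k(x,x')=\mathbf 1[x=x']+\begin{cases}1&\text{for two centres,}\\ \beta+\sigma\sigma'&\text{for two targets,}\\ \nu\,\mathbf 1[\text{same group}]-\eta\,\mathbf 1[\text{same cell}]&\text{for a centre and a target.}\end{cases}$$
The first two cases give positive semidefinite matrices, and the third gives a matrix of norm at most $\frac12$. So $k$ is strictly positive definite, and we may take $\varsigma^2=3$. It has a feature map of the form $(\mathbf 1_{\rm centre},\sqrt\beta\,\mathbf 1_{\rm target},\psi)$. The vector $w=(1,\beta^{-1/2},0)$ has output one everywhere and $\varsigma^2\|w\|^2\le6/\beta=\gamma^{-2}$. Hence the measure has margin $\gamma$.

**Step 2: typical samples.** Let $n_g$ be the number of sampled targets in group $g$ and $\bar\sigma_g$ their mean sign. Call a cell *free* if the sample contains a centre from it but no target. We claim that the following hold with probability tending to one as $m\to\infty$, uniformly in $\gamma$ and $\kappa$.

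1. The sample points are distinct.
2. In every group $n_g\ge\sqrt m$ and $|\bar\sigma_g|\le\frac12$, and no cell contains more than $n_g/2$ sampled targets.
3. Every group has at least $D/(33J)$ free cells.

Property 1 fails with probability at most $m^2/|\mathcal X|=1/(4JN)$. A given cell and role have probability $p=1/(2JN)$, where $L/2\le mp\le2L/3$. A cell is thus free with probability
$$(1-p)^m-(1-2p)^m\ge(1-p)^m\big(1-(1-p)^m\big)\ge e^{-L}/3.$$
The expected number of free cells in a group is at least $me^{-L}/(6JL)$. This exceeds $m^{0.54}$, because $e^{-L}\ge m^{-0.05}/e$ and $L\le\ln m$. It is also at least $D/(6eJ)$, because $m/D=e^{20(L-1)}\ge Le^{L-1}$. The expected number of targets of a given sign in a group is $m/(4J)\ge m^{0.54}$. The expected number of targets in a cell is at most $\ln m$.

Each of these $O(m)$ counts changes by at most two when one example is replaced. By McDiarmid's inequality [15], each lies within $m^{0.52}$ of its mean with probability at least $1-2\exp(-m^{0.04}/2)$. A union bound gives Properties 2 and 3.

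The function
$$h(z)=e^{-z}+\frac z{1+e^z}$$
decreases strictly from $1$ to $0$ on $[0,\infty)$. Define $\zeta_g^0$ by $n_gh(\zeta_g^0)=1$, and put $a_g^0=1/(1+e^{\zeta_g^0})$ and $A_0=\sum_gn_ga_g^0$. Both terms of $n_gh(\zeta^0_g)$ are at most one, so
$$\zeta_g^0\ge\tfrac12\ln m,\qquad a_g^0\le m^{-1/2},\qquad n_ga_g^0\le\frac2{\ln m},\qquad A_0\le\frac1{900\gamma^4}.\tag{7.1}$$
Given the numbers $n_g$, the sum $W=\sum_gn_ga_g^0\bar\sigma_g$ has mean zero and variance $\sum_gn_g(a_g^0)^2\le m^{-1/2}A_0$. By Chebyshev's inequality we may also assume

4. $|W|\le\frac15\sqrt{A_0}$.

Properties 1–4 hold together with probability at least $0.99$ and do not involve $\nu$. There are only finitely many samples. It therefore suffices to fix one with these properties and to construct the solution for all sufficiently small $\nu$. All limits below are taken as $\nu\to0$.

**Step 3: the relevance vectors.** If $\kappa=1$, declare all sampled centres in free cells *active*. If $\kappa>1$, choose in each group as many free cells as possible, up to $\lfloor\kappa/(2(\kappa-1))\rfloor$, and declare one sampled centre in each of them active. Let $\ell_g\ge1$ be the number of active centres in group $g$.

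Call a cell *marked* if it contains an active centre. By Property 3, the inequality $\lfloor\kappa/(2(\kappa-1))\rfloor\ge1/(4(\kappa-1))$ and the choice of $J$,
$$\#\{\text{marked cells}\}\ge D/14400.\tag{7.2}$$

For $\boldsymbol\zeta\in(0,\infty)^J$ put $\alpha_j=\zeta_g/(\nu\ell_g)$ for the active centres of group $g$, and $\alpha_j=0$ otherwise. Marked cells are free, so every sampled target in group $g$ has output exactly $\zeta_g$. Write
$$a_g=\frac1{1+e^{\zeta_g}},\qquad b_g=a_g(1-a_g),\qquad\lambda_g=\zeta_g(1-a_g).$$
Every sampled centre has output at least $\zeta_1/\nu$. Its entries in $r$ and $B$ therefore vanish faster than any power of $\nu$.

For active $j$ we have $K_j^\top r>0$. Set $\theta_j=\alpha_j/(K_j^\top r)$ for these $j$, and $\theta_j=0$ otherwise. Then (2.1) holds exactly.

Put $U_j=B^{1/2}K_j$, so that
$$S_{jl}:=K_j^\top C^{-1}K_l=U_j^\top\Big(I+\sum_i\theta_iU_iU_i^\top\Big)^{-1}U_l.$$
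Let $\mathbf 1_g$ be the indicator vector of the sampled targets in group $g$. For an active centre $j$ of group $g$, uniformly for $\boldsymbol\zeta$ in compact sets,
$$\frac{Q_j}\nu\to n_ga_g,\qquad\frac{U_j}\nu\to\sqrt{b_g}\,\mathbf 1_g,\qquad\nu^2\theta_j\to\frac{\zeta_g}{\ell_gn_ga_g}.$$
Consequently
$$\sum_i\theta_iU_iU_i^\top\to\sum_g\frac{\lambda_g}{n_g}\mathbf 1_g\mathbf 1_g^\top,\qquad\frac{S_j}{\nu^2}\to\frac{n_gb_g}{1+\lambda_g},\tag{7.3}$$
and hence
$$\frac{Q_j^2}{S_j}\to n_gh(\zeta_g),\qquad\theta_jS_j\to\frac{\lambda_g}{\ell_g(1+\lambda_g)}.\tag{7.4}$$

Permuting the active centres of one group leaves $K$ unchanged. The ratio $Q_j^2/S_j$ is therefore the same continuous function of $\boldsymbol\zeta$ for all of them, and we have $J$ equations $Q_j^2/S_j=1$ in $J$ unknowns.

The Poincaré–Miranda theorem [13] states that $J$ continuous functions on a box in $\mathbb R^J$ have a common zero if, for each $g$, the $g$th function has opposite signs on the two faces normal to the $g$th axis. By (7.4) and the strict monotonicity of $h$, it applies on any small box centred at $\boldsymbol\zeta^0$ once $\nu$ is small. We thus obtain exact solutions $\boldsymbol\zeta=\boldsymbol\zeta(\nu)\to\boldsymbol\zeta^0$, which we use from now on.

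By (7.1) the limit of $\lambda_g$ exceeds one. Hence $\theta_jS_j>1/(2\ell_g)\ge1-1/\kappa$ for small $\nu$, and (2.4) holds.

**Step 4: the rejected basis functions.** We need a lower bound on $S_j$. Let $\bar K_{gj}$ be the mean of $K_{ij}$ over the sampled targets $i$ of group $g$. Define $v_i=b_g(K_{ij}-\bar K_{gj})$ on these targets, and $v_i=0$ on centres. Active columns are constant on the sampled targets of each group, so they are orthogonal to $v$. Thus $v^\top Cv=v^\top B^{-1}v=v^\top K_j$. The Cauchy–Schwarz inequality $(v^\top K_j)^2\le S_j\,v^\top Cv$ now gives
$$S_j\ge\sum_gb_g\sum_{\text{targets }i\text{ in }g}(K_{ij}-\bar K_{gj})^2.\tag{7.5}$$
There are three kinds of inactive example.

*A centre in a free cell.* This occurs only if $\kappa>1$. The limits of $Q_j/\nu$ and $U_j/\nu$ are those of an active centre in the same group, so $Q_j^2/S_j\to1<\kappa$.

*A centre in a cell with $\tau\ge1$ sampled targets.* Here $Q_j\to-\eta\tau a_g^0$. By (7.5) and Property 2, $S_j\ge\eta^2b_g\tau(1-\tau/n_g)\ge\eta^2b_g\tau/2$. Therefore
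$$\limsup\frac{Q_j^2}{S_j}\le\frac{2\tau a_g^0}{1-a_g^0}\le\frac4{\ln m}<1.$$

*A target in group $g$.* Here $Q_j\to\beta A_0+\sigma_jW+a_g^0$. By (7.1), Property 4 and $a_g^0\le\sqrt{a_g^0A_0}$, each of the three terms is at most $\frac15\sqrt{A_0}$ in absolute value. On targets, $K_{ij}=\beta+\sigma_i\sigma_j+\mathbf 1[i=j]$. The last two terms have non-negative covariance within each group. Hence (7.5) gives
$$S_j\ge\sum_{g'}b_{g'}n_{g'}(1-\bar\sigma_{g'}^2)\ge\tfrac12A_0$$
for small $\nu$. Therefore $\limsup Q_j^2/S_j\le\frac{18}{25}$.

So (2.3) holds strictly for small $\nu$, and $(\boldsymbol\alpha,\boldsymbol\theta)$ is a $\kappa$-solution.

**Step 5: stability.** If $\kappa>1$, switching on an inactive variance lowers $E$ by a fixed amount. If $\kappa=1$, the derivative of $E$ in each inactive direction is $\frac12(Q_j^2-S_j)<0$. It remains to show that the Hessian in the active variances is negative definite. Differentiation gives
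$$2\,\frac{\partial^2E}{\partial\theta_j\,\partial\theta_l}=S_{jl}^2-2Q_jQ_lS_{jl}=-Q_j^2Q_l^2\,(2T_{jl}-T_{jl}^2),\qquad T_{jl}=\frac{S_{jl}}{Q_jQ_l}.$$
We have $T_{jj}=1$. For $j\ne l$ we have $T_{jl}<1$, because $K$ is nonsingular. By (7.3), $T_{jl}$ tends to one within a group and to zero between groups.

The matrix $(2T_{jl}-T_{jl}^2)$ is invariant under permutations within groups. It therefore preserves the space of vectors that are constant on groups, and it is positive definite there for small $\nu$. On the vectors that are supported in one group and sum to zero, it acts as the scalar $(1-T_{jl})^2>0$, where $j\ne l$ lie in that group. These subspaces form an orthogonal decomposition, so the matrix is positive definite.

**Step 6: the errors.** All training outputs are positive. By (7.2), $\|\boldsymbol\alpha\|_0\ge D/14400$. A target $x$ in a marked cell of group $g$ has
$$f_{\boldsymbol\alpha}(x)\le\zeta_g\Big(1-\frac\eta{\nu\ell_g}\Big)<0,$$
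since $\nu<\eta/m$. The targets of each cell have probability $p\ge L/(2m)\ge\ln(em/D)/(40m)$. Together with (7.2) this gives the bound on $R[f_{\boldsymbol\alpha}]$. □

### 7.4 Proof of Theorem 9

*Proof.* Take $\kappa=1$ and $\gamma=\frac14$ in Section 7.3, with $m_0\ge4^{10}$. Then $D=m$ and $J=1$, and only the claims on $d_{\rm eff}$ and $\mathcal E$ remain.

Since $n_1h(2\ln m)\le(1+2\ln m)/m<1$, we have $\zeta_1^0<2\ln m$. The limit $\lambda$ of $\lambda_1$ is therefore below $2\ln m$. By (7.4),
$$\sum_{\theta_j>0}\frac{\alpha_j^2}{\theta_j}=d_{\rm eff}\to\frac\lambda{1+\lambda}<1.$$
The first term of (5.1) tends to $n_1\ln(1+e^{-\zeta_1^0})\le1$. By (7.3) the determinant in (5.1) tends to $1+\lambda$. Hence $-\ln\mathcal E\le2+\frac12\ln(1+2\ln m)$ for small $\nu$. □
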